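\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Independent Lower Bound Is Tight for Large Traveling Tournaments with Fixed Trip Length and Enough Byes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Tournament Problem asks for a double round-robin schedule of least total travel in which no team plays more than $k$ consecutive home or away games. The independent lower bound lets every team choose its cheapest trips without regard to the others. Bao and Trick conjectured, for $k=3$, that this bound is attained when teams have sufficiently many byes, even though a bye interrupts neither a home stand nor an away tour. We prove this for every fixed $k\ge2$ and every sufficiently large number $n$ of teams, for symmetric distances satisfying the triangle inequality, on a calendar of $n(n-1)$ days. More generally, in the same range, each team may prescribe its trips arbitrarily, provided at most one of them is a single game. A randomized polynomial-time algorithm fits all the trips into one feasible schedule, reversing some of them.
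\end{abstract}

\section{Introduction}

In a double round-robin tournament on $n$ teams, every team has to reach the homes of $n-1$ opponents. It saves distance by visiting up to $k$ of them in one trip. A team planning alone would solve a vehicle routing problem, which for $k=2$ is a matching problem. But a trip is possible only when its hosts are at home, and no host may stay at home for more than $k$ games.

In their study of the case $k=2$, Chatterjee and Roy \cite{CR} trace the difficulty of the problem to fitting the individually optimal itineraries together. Their flips are the extra travel paid to make the itineraries fit. We ask whether this payment is forced by the rules on consecutive games, or only by the shortness of the calendar. For large leagues we show that it is forced only by the calendar.

\subsection{Problem Definition}

\textbf{RTTP-$k$}: The Relaxed Traveling Tournament Problem \cite{BT} has $n$ teams and $2n-2+\alpha$ days. A team plays at most one game a day, and a day without a game is a \emph{bye}. Total travel is to be minimized under the following constraints.
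\begin{enumerate}[label=\underline{Constraint \arabic*}:,leftmargin=*,itemsep=0pt]
\item Every team plays exactly once at the home of every other team.
\item No team meets the same opponent in two consecutive games.
\item Teams start and finish at home, and move directly from the venue of one game to the next.
\item No team plays more than $k$ consecutive home games or more than $k$ consecutive away games.
\end{enumerate}
\emph{Byes are ignored in deciding which games are consecutive.} Thus a team that has hosted $k$ games must travel before it hosts again, however long it waits. For even $n$ and $\alpha=0$ this is the classical TTP-$k$. We allow $n$ to be odd.

\subsection{Previous Work}

The Traveling Tournament Problem is due to Easton, Nemhauser and Trick \cite{ENT}. The independent lower bound for $k=2$ goes back to Campbell and Chen \cite{CC} and Ball and Webster \cite{BW}. Thielen and Westphal \cite{TW} showed that it cannot in general be attained when $\alpha=0$. For $n$ divisible by four they came within a factor $1+16/n$ of it. This was improved by Xiao and Kou \cite{XK}, by Chatterjee and Roy \cite{CR} for $n\le32$, and by Zhao and Xiao \cite{ZX}, who obtain $1+3/n$ in this case and $1+5/n$ for the other even $n$.

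Bao and Trick \cite{BT} introduced the relaxed problem and conjectured that the bound for $k=3$ becomes tight with enough byes. The recent survey of Van Bulck, Yang, Goossens and Trick \cite[Open Problem 2]{VB} asks this for general $k$, with $\alpha$ allowed to depend on $n$ and $k$. It records two related results. The schedules of \cite{CC,BW} attain the bound for trips of length two with two byes, under the weaker limit of three consecutive games. Brand\~ao and Pedroso \cite{BP} found by computation that two byes do not always suffice for $k=3$.

Our proof borrows three general ideas. We treat trips as moves of a chip-firing game \cite{BLS}, here with a bound on the number of chips at a vertex. We set aside a reserve for the end, as in the absorbing method \cite{RRS}. We order this reserve by repeated use of the Beck--Fiala theorem \cite{BF}.

\subsection{Our Result}

\begin{theorem}\label{main}
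For every $k\ge2$ there is $n_0$ such that the following holds for all $n\ge n_0$. Let each team partition its opponents into ordered trips of length at most $k$, with at most one trip of length one. Then some feasible RTTP-$k$ schedule on $n(n-1)$ days has exactly these away tours, each in the given or the reverse direction. For fixed $k$ it can be found in randomized polynomial time.
\end{theorem}

The partitions of different teams need not be related in any way.

\begin{corollary}\label{cor}
Let $k\ge2$, $n\ge n_0(k)$ and $\alpha\ge(n-1)(n-2)$. For all symmetric distances satisfying the triangle inequality, the optimum of RTTP-$k$ equals the independent lower bound. In this range RTTP-2 can be solved exactly in randomized polynomial time. For every fixed $k$, an approximation algorithm for unit-demand vehicle routing with capacity $k$ gives a randomized algorithm for RTTP-$k$ with the same factor.
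\end{corollary}

This proves the metric form of the Bao--Trick conjecture, and its analogue for each fixed $k$, for all but finitely many $n$. The threshold $n_0$ is very large, and we make no claim for smaller leagues.

\section{Preliminaries}

\subsection{Definitions and Notations}

Let $V$ be the set of teams. A trip $T$ has an \emph{owner}, who travels, and $|T|$ \emph{hosts}. It \emph{involves} all of these teams. We write $a\in T$ if $a$ is a host. A \emph{single} is a trip of length one. The single of $a$ to $b$ and the trip of $b$ that contains $a$ form a \emph{couple}. As edges on the set of trips, the couples form disjoint stars.

\begin{definition}
A linear order of all trips is \emph{valid} if the following hold.
\begin{enumerate}[label=(V\arabic*),itemsep=0pt]
\item Each team is visited at least once and at most $k$ times between two consecutive trips of its own. It is visited at most $k$ times before its first trip, and at most $k$ times after its last.
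\item If $a$ owns a single, then another trip involving $a$ lies between the two trips of that couple.
\end{enumerate}
\end{definition}

\begin{lemma}\label{order}
A valid order gives a schedule as in Theorem \ref{main}.
\end{lemma}
\begin{proof}
Play the trips one after another, one game a day. Only Constraint 2 needs attention. A team can meet an opponent twice in succession only at an end of one of its own trips, and for singles (V2) excludes this. Let $(a_1,\dots,a_s)$ be a longer trip. Let $p$ and $q$ be the owner's visitors just before and just after it, when they exist. Then $p\ne q$. If $p=a_1$ or $q=a_s$, it follows that $p\ne a_s$ and $q\ne a_1$, so we reverse the trip. This changes no team's sequence of visitors.
\end{proof}

Throughout, $k$ is fixed, $n$ is large, and implied constants depend only on $k$. Put
\[
L=\lceil\log_2n\rceil,\quad \eps=L^{-10},\quad \eta=L^{-11},\quad \zeta=L^{-100},\quad \lambda=L^{-200},\quad \Lambda=L^{100},\quad K=L^{400}.
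\]
An event holds \emph{with high probability} (w.h.p.) if it fails with probability $n^{-\omega(1)}$. We may therefore assume polynomially many such events together. We use the standard inequalities of Chernoff, Hoeffding, Azuma and McDiarmid. We also use the Chernoff bound for successive events whose conditional probabilities have a bounded sum.

\begin{lemma}\label{bf}
Let $H>0$. Given at most $n^2$ nonnegative vectors of $\ell_1$-norm $O(1)$, one can place them in $[0,H]$ in polynomial time so that the following holds. For every interval $J$, the sum of the vectors in $J$ differs from $|J|/H$ times their total by $O(L)$ in every coordinate.
\end{lemma}
\begin{proof}
The Beck--Fiala theorem \cite{BF} finds, for vectors of $\ell_1$-norm at most $1$, a signed sum of maximum norm at most $2$. Use it to halve the family recursively to depth $3L$. A part at depth $i$ has sum within $O(1)$ of $2^{-i}$ times the total. Place the final parts in order at equally spaced points. The vectors in an interval form a union of $O(L)$ parts.
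\end{proof}

\subsection{The Independent Lower Bound}

Let $\mathrm{LB}_v$ be the least total length of round trips from $v$ that visit every opponent once and have at most $k$ hosts each. In every feasible schedule $v$ travels at least $\mathrm{LB}_v$. The independent lower bound is $\sum_v\mathrm{LB}_v$.

By the triangle inequality, two singles can be merged at no extra cost. By symmetry, reversing a trip preserves its length. For $k=2$ the optimal trips of a team come from a minimum weight matching. Hence Corollary \ref{cor} follows from Theorem \ref{main}.

\section{Design of Schedule}

We build a valid order one trip at a time. A team is \emph{full} when it has hosted the number of games planned for its current stand. Only full teams travel, and full teams are never visited. The danger is a set of full teams that all wait for one another.

Phase I plays most trips in random order. Each team still has many trips left, so deadlocks are easy to avoid. Phase II must use up every remaining trip. For this purpose we reserve trips that pass through a small set of \emph{hubs}. Hubs play so often that they keep a choice of trips until the very end.

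\subsection{Hubs and Reserved Trips}

\begin{lemma}\label{hubs}
There is a constant $c=c(k)$ such that the following can be found in randomized polynomial time: a set $U\subseteq V$, and weights $0\le f(T)\le L^c/n$ on the trips with owner outside $U$ and all hosts in $U$, satisfying
\[
\sum_{T\text{ owned by }a}|T|f(T)=1\quad(a\notin U),\qquad w_u:=\sum_{T\ni u}f(T)\ge K\quad(u\in U).
\]
\end{lemma}

The teams in $U$ are the hubs, and those in $A=V\setminus U$ are \emph{ordinary}. Put $f=0$ on all other trips. We have $\sum_uw_u=|A|$, so $|U|\le n/K$. Also $w_u\le L^c$.

Let $H$ be the largest multiple of $5\Lambda$ below $n/L^{2c+300}$, and put $\beta=\lambda H/n$. We \emph{reserve} trips independently. A trip $T$ of an ordinary team is reserved with probability $Hf(T)$. A trip of a hub $u$ is reserved with probability $q_u=H(w_u+1)/n$. Note that $\sum_uq_u=H$.

Every team then has equal expected numbers of reserved home and away games. This number is $H$ for an ordinary team and $H(w_u+1)-q_u$ for a hub $u$. Let $m_v=(1-o(1))n$ be the expected number of unreserved home games of $v$, which equals that of its unreserved away games.

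\subsection{Debts}

In Phase I, a trip of length $s$ is followed by a home stand of length $s$. The \emph{state} $(j,d)$ of a team records the $j$ games it has hosted in its current stand and the \emph{debt} $d$ of games still to come. A visit changes $(j,d)$ to $(j+1,d-1)$. The team is full when $d=0$, and a trip $T$ then changes its state to $(0,|T|)$. The sum of all debts never changes.

Let $p_v(s)$ be the fraction of the unreserved trips of $v$ that have length $s$, and let $h_v=\sum_ssp_v(s)$. Consider the Markov chain $Q_v$ that moves $(j,d)$ to $(j+1,d-1)$ if $d>1$, and to $(0,s)$ with probability $p_v(s)$ if $d=1$. It has the stationary law
\[
\pi_v(j,d)=p_v(j+d)/h_v\qquad(j\ge0,\ d\ge1).
\]
A function $g$ of the state is extended to full states by the value $\sum_sp_v(s)g(0,s)$.

Initial states are drawn independently from the laws $\pi_v$. Then each team independently, with probability $\zeta$, receives one fictitious visit. Let $I$ be the set of these teams, and let $b_v$ be the resulting initial debt of $v$. The first real home stand of $v$ has length $b_v$.

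\section{Our Algorithm}

The algorithm fails if one of its instructions cannot be carried out.

\subsection{Phase I}

Give every trip an independent uniform \emph{label} in $[0,1]$. The \emph{pool} of a team consists of its unreserved trips that have not yet been drawn. For a full team $v$, the procedure $\mathrm{Play}(v)$ is as follows.
\begin{enumerate}[itemsep=0pt]
\item \emph{Draw} the trip $T$ of least label from the pool of $v$. \emph{Discard} it until Phase II, and draw again, if
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a host of $T$ has an unfinished call of Play, or
\item $T$ is in a couple whose other trip is the last played trip involving the owner of the single.
\end{enumerate}
\item While $T$ has a full host $a$, call $\mathrm{Play}(a)$.
\item Play $T$.
\end{enumerate}
We repeatedly call Play on the team that has been full longest. These top-level calls are grouped into \emph{blocks}, and a block ends as soon as its completed calls contain $n^{0.85}$ draws.

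The \emph{clock} $\tau_v$ is the last label drawn by $v$, initially $0$. Put $\kappa_v=1$ for ordinary teams and $\kappa_u=1-q_u$ for hubs, and let $\bar\tau=\sum_v\kappa_v\tau_v/(n-H)$. Phase I stops after the first block at whose end $\bar\tau\ge1-\beta$.

\subsection{Phase II}

From now on, trips and visits are counted from the start of Phase II.

\paragraph{Three types of trips.}
A couple is \emph{live} if each of its trips is reserved, is discarded, or has label above $1-4\beta$. An unplayed trip is
\begin{itemize}[itemsep=0pt]
\item \emph{special} if it is unreserved or belongs to a live couple;
\item a \emph{forward} trip if a hub owns it, whether it is special or not;
\item a \emph{return} trip otherwise.
\end{itemize}
The hosts of a return trip are hubs. Let $R_a$ be the number of return trips of $a\in A$, and $P(a,u)$ the fraction of them that contain $u$. Put $P(v,u)=0$ when $v$ is a hub. Let $W$ consist of $U\cup I$, the teams that end Phase I full, and the teams whose last trip in Phase I was a single.

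\paragraph{Quotas.}
Suppose $v$ ends Phase I in state $(j,d)$. Let it have $X_v$ home games left, and $D_v$ trips with $S_v$ games in total. The definition of debt gives
\begin{equation}\label{balance}
X_v=S_v+d-b_v.
\end{equation}
For ordinary $a$, let $\rho^0_a$ be the sum of $f$ over its trips. A team is \emph{rigid} if at most $\sqrt n$ of all its prescribed trips are shorter than $k$. It is \emph{loose} if it is ordinary and $\rho^0_v\ge1/k+L^{-12}$. The bound on $f$ shows that no team is both. The other teams are \emph{plain}.

Take independent $\xi_v,\xi'_v$ uniform in $[\eta,1-\eta]$. Take $\phi_v$ independently and uniformly in $[-\frac12,\frac12]$ for loose teams, and put $\phi_v=0$ otherwise. Let $\Pi_v(j)$ be the $\pi_v$-probability that the first coordinate is less than $j$. Put $\omega_v=1$ if $d=0$, and otherwise
\[
\omega_v=\Pi_v(j)+\xi'_v\bigl(\Pi_v(j+1)-\Pi_v(j)\bigr).
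\]
Define a slope $\rho_v$ and an offset $\theta_v$ by
\[
\begin{array}{c|ccc}
&\text{rigid}&\text{plain}&\text{loose}\\\hline
\rho_v&D_v/S_v&D_v/X_v&D_v/X_v\\
\theta_v&(k-d+\xi_v)/k&(\lfloor k\omega_v\rfloor+\xi_v)/k&\omega_v
\end{array}
\]
The \emph{quota} of $v$ after $x$ visits is $c_v(x)=\min\{D_v,\lfloor y_v(\min\{x,X_v\})\rfloor\}$, where
\[
y_v(x)=\theta_v+\rho_vx+\phi_v\,\min\{x,\ X_v-x,\ L^{13}\}/L^{13}.
\]

\paragraph{Stamps.}
Apply Lemma \ref{bf} to the forward and special trips. The vector of a trip records the following, in separate coordinates for special and non-special trips:
\begin{itemize}[itemsep=0pt]
\item the indicator of its owner, and the indicators of its hosts;
\item the indicator of its owner again, if it has a host in $W$;
\item for every hub $u$, the numbers $P(\text{owner},u)$ and $\sum_{a\in T}\rho_aP(a,u)$.
\end{itemize}
These vectors have norm $O(1)$ because $\sum_uP(a,u)\le k$. Call the position of a trip its \emph{base}.

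Each of these trips now gets an independent random \emph{stamp}. For a non-special trip, add a uniform number in $[-\Lambda,\Lambda]$ to the base, reflecting at $0$ and $H$. Give the special trips two colours so that the trips of a couple differ. If the base of a special trip is in $[5i\Lambda,5(i+1)\Lambda]$, its stamp is uniform in the second or the fourth fifth of this interval, according to its colour.

Let $x_v(t)$ count the trips containing $v$ with stamp at most $t$. For ordinary $a$, let $s_a(t)$ count its own special trips with stamp at most $t$, and put $N_a(t)=c_a(x_a(t))$. Distances between times are measured modulo $H$. A team $a$ is \emph{calm at time $t$} if
\begin{itemize}[itemsep=0pt]
\item $a\notin W$ and $x_a(\eps)\le1$;
\item at most one trip containing $a$ has its stamp within $5\eps$ of $t$;
\item no special trip involving $a$ has its stamp within $2L^2$ of $t$.
\end{itemize}
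A forward trip is \emph{clean} if its hosts are calm at all times within $3\eps$ of its stamp, and \emph{dirty} otherwise.

A forward trip with stamp $s>\eps$ is \emph{due} at $s$. One with stamp $s\le\eps$ is postponed: it is due at $H+s$ if clean and at $H$ if dirty. A team $a\notin W$ with $x_a(\eps)=1$ is \emph{advanced}, meaning that it is credited with one visit at the start. Let $e_v$ be the current number of visits to $v$, plus this credit. In Phase II, \emph{$v$ is full if it has made fewer than $c_v(e_v)$ trips}. The credits will keep the hubs about $\eps$ ahead of the ordinary teams.

\paragraph{Order of the return trips.}
Assign the ordinary teams independently and uniformly to $L^{300}$ groups. In each group, apply Lemma \ref{bf} to the return trips, recording owners and hosts. Move the $i$th trip of each team $a$ to position $iH/R_a$. Then rotate all positions of the group modulo $H$ by one uniform random amount, independently for different groups. Every team plays its return trips in the resulting order.

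\paragraph{Rounds.}
To \emph{launch} a trip that has no full ordinary host, first let every full hub among its hosts play its earliest due unplayed clean trip, and then play the trip itself. We call those turns of the hubs \emph{forced}.

There is one round for each $t=\eps,\frac54\eps,\frac64\eps,\dots,H-\frac12\eps$. In round $t$, repeat the first applicable move below until none applies.
\begin{enumerate}[label=(M\arabic*),itemsep=0pt]
\item A full ordinary team has an unplayed special trip $T$ with stamp at most $t$. Each full ordinary host of $T$ launches its next return trip. Then $T$ is launched.
\item A hub is full. Let $T$ be its earliest due unplayed trip. If $T$ has a full ordinary host, one such host launches its next return trip. Otherwise $T$ is launched.
\item A full ordinary team $a$ has made fewer than $N_a(t)$ trips. It launches its next return trip.
\end{enumerate}
After the last round, continue with (M2) and (M3), dropping the condition on $N_a(t)$.

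\section{An Example of Scheduling}

The algorithm needs large $n$, but five teams already show what it must avoid. Let $k=2$, and let team $v\in\mathbb Z_5$ have the trips $(v+1,v+2)$ and $(v+3,v+4)$. Write $v{:}ab$ for the trip of $v$ to $a$ and $b$. The opening
\[
1{:}40,\quad 2{:}34,\quad 0{:}12,\quad 3{:}12
\]
breaks no rule. However, teams $1$ and $2$ have now hosted twice in succession, and the only remaining trip of each contains the other. No number of byes helps. A valid order of the same ten trips is
\[
4{:}01,\ \ 3{:}12,\ \ 1{:}23,\ \ 0{:}34,\ \ 3{:}40,\ \ 2{:}01,\ \ 0{:}12,\ \ 4{:}23,\ \ 2{:}34,\ \ 1{:}40.
\]

\section{Proof of Results}

\subsection{Existence of Hubs}

\begin{proof}[Proof of Lemma \ref{hubs}]
Let $m(a,b)$ count the trips containing the distinct teams $a$ and $b$. Then $\sum_bm(a,b)\le kn$. Put $\gamma=1/(12k^2)$, $a_0=1$ and $a_{i+1}=(k+3)(ka_i+401)$. By the pigeonhole principle there is $i\le k/\gamma$ such that, with $\nu=L^{-a_i}$ and $\nu'=L^{-a_{i+1}}$, at most $\gamma n^2$ trips contain a pair with $\nu'n<m(a,b)\le\nu n$. Delete these trips for the moment. Put $B=\nu^{-k}$ and $\delta=1/(BKL)$, so that $\nu'=\delta^{k+3}$.

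Join $a$ and $b$ if $m(a,b)>\nu n$. This graph has degrees at most $k/\nu$, so each team lies in at most $B$ connected sets of size at most $k$. The \emph{pieces} of a trip are the components induced by its hosts. While some set is a piece of at least one but fewer than $\gamma n/B$ surviving trips, delete those trips. This removes at most $\gamma n^2$ more trips. Call the pieces of the surviving trips \emph{cores}.

If a team lies in no core, all $n-1$ trips containing it were deleted. There are at most $3k\gamma n=n/(4k)$ such teams. So every team owns at least $n/(2k)$ trips, surviving or deleted, whose hosts all lie in cores. For each such trip $T$ fix a set $C(T)$ of at most $k$ cores covering it. Take its pieces if it survived, and one core through each host otherwise.

Choose every core independently with probability $\delta$, and let $U$ be their union. Put $z(T)=\delta^{-|C(T)|}$ if $C(T)$ is defined and all its cores are chosen, and $z(T)=0$ otherwise. Let $Z_a$ be the sum of $|T|z(T)$ over the trips of $a$. Its mean lies in $[n/(2k),n]$. Each of the at most $nB$ cores affects at most $k$ terms. By McDiarmid's inequality, w.h.p.\ $n/(3k)\le Z_a\le2n$. For trips of $a\notin U$ put $f(T)=z(T)/Z_a$. It remains to bound $w_u$.

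Condition on a core $C$ being chosen, and consider the at least $\gamma n/B$ surviving trips with piece $C$. For each, let $Y_T=\delta z(T)$ if its owner is outside $U$, and $Y_T=0$ otherwise. Then $0\le Y_T\le\delta^{-k}$ and $\E Y_T\ge1-B\delta\ge\frac12$.

Each $Y_T$ depends on at most $k+B$ cores other than $C$. Such a core is a piece of at most $\nu'n$ of these trips, and contains the owners of at most $k$ of them. Greedy colouring therefore splits the $Y_T$ into $O(B\nu'n)$ classes of independent variables. At least half of them lie in classes of size $\Omega(1/(B^2\nu'))\ge L^2\delta^{-k}$. By Chernoff's inequality, w.h.p.\ each such class has average at least $\frac14$. Hence every $u\in C$ has
\[
w_u\ge\frac{\gamma n}{8B\delta}\cdot\frac1{2n}\ge K.\qedhere
\]
\end{proof}

\subsection{Analysis of Phase I}

A \emph{test} is a family $g=(g_a)_{a\in A}$ of functions of the state, bounded by $O(1)$. It may depend on the reserve, but not on the labels or initial states. Let $\Phi(g)$ be the sum of the $g_a$ at the current states.

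\begin{lemma}\label{phaseone}
Fix polynomially many tests. W.h.p.\ Phase I runs to its end, and the following then hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item All clocks lie in $[1-2\beta,1-\beta/2]$, and each team is involved in $O(\lambda H)$ special trips.
\item For each test, $\Phi(g)=\sum_{a\in A}\pi_a(g_a)+O(n^{0.9})$.
\item For each hub $u$, an $O(\zeta L^2)$ fraction of its forward trips have a host in $W$, and $\sum_{a\in W}P(a,u)=O(\zeta L^2w_u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two properties of the reserve and the labels.

\smallskip
(S1) \emph{In any fixed family of $O(n)$ trips, w.h.p.\ the number of reserved trips, and the number of unreserved trips with labels in any interval, are within $O(n^{0.6})$ of their means.} This is Hoeffding's inequality. Since $I$ is independent of both, the family may depend on $I$. Also $|I|=\zeta n+O(n^{0.6})$ w.h.p.

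\smallskip
(S2) \emph{W.h.p., for every $\psi:A\to[0,1]$, all but $n^{0.7}$ teams $v$ have the following property. For every $\tau$, the sum of $\psi$ over the ordinary hosts of the unreserved trips of $v$ with label at most $\tau$ is $\kappa_v\tau\sum_A\psi+O(n^{0.7})$.}

Indeed, the mean is as stated up to $O(1)$, since ordinary teams reserve no trip with an ordinary host. Round $\psi$ and $\tau$ to multiples of $1/n$. For a given $\psi$, the teams fail independently, each with probability $\exp(-\Omega(n^{0.4}))$. So $n^{0.7}$ of them fail with probability at most $2^n\exp(-\Omega(n^{1.1}))$. There are only $(n+1)^n$ rounded functions.

\smallskip
Stop the process at the first violation of one of the following.
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
\item Every pool has at least $\beta n/(4k)$ trips.
\item The number of full teams is between $1$ and $3\zeta n$.
\item Every top-level call makes at most $L^2$ draws.
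\item Rule (ii) has discarded at most $n^{0.87}$ trips.
\end{enumerate}
We show that w.h.p.\ there is no first violation. We do not condition on (S1) and (S2). Instead we also stop if a consequence of them used below fails for the current pools. Given the reserve, the initial states and the past, each draw is then uniform in its pool.

\emph{Step 1: rule (i).} The trips of one team have disjoint host sets. By (I1), a draw is a given trip, or contains a given team, with probability at most $n^{-1+o(1)}$. Together with (I3), this shows that w.h.p.\ each team draws $n^{o(1)}$ times in any $n$ consecutive draws, and that rule (i) discards $n^{o(1)}$ of any $n$ consecutive draws.

For a given team $a$, at most $nL^2$ draws are made during calls of $\mathrm{Play}(a)$. W.h.p.\ only $n^{o(1)}$ of them contain a given $v\ne a$, so $v$ draws $n^{o(1)}$ times during those calls. Thus each trip is exposed to rule (i) at $n^{o(1)}$ draws of its owner. It follows that w.h.p.\ rule (i) discards $n^{o(1)}$ trips from any fixed family of $O(n)$ trips.

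\emph{Step 2: clocks.} Let $\ell_v$ count the discarded trips involving $v$. By Step 1 and (I4), $\ell_v=O(n^{0.87})$ and $\sum_v\ell_v=O(n^{1.1})$. By (S1), team $v$ has played $m_v\tau_v+O(n^{0.6}+\ell_v)$ away games. Its number of home games differs from this by at most $k$.

By (S2), every set $Z\subseteq A$ has received $|Z|(n-H)\bar\tau+O(n^{1.7})$ visits. Apply this to the teams whose visit count exceeds $(n-H)\bar\tau$ by more than $n^{0.85}$, and to those whose count falls short by as much. Since $m_a=n-1-H$, all but $O(n^{0.85})$ ordinary teams have $\tau_a=\bar\tau+O(n^{-0.15})$.

Let $\Delta$ be the largest $|\tau_u-\bar\tau|$ among hubs with $\ell_u\le n^{0.85}$. Only $O(n^{0.25})$ teams have larger $\ell_v$. Apply (S1) to the trips containing any given team $v$, separately for ordinary owners and for hubs. An exceptional owner accounts for only one such trip. So $v$ has received
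\[
m_v\bar\tau+O(n^{0.85}+\ell_v+|U|\Delta)
\]
visits. As $|U|=o(n)$, comparison with the away games first gives $\Delta=O(n^{-0.15})$, and then
\begin{equation}\label{clocks}
\tau_v=\bar\tau+O(n^{-0.15}+\ell_v/n)\qquad\text{for all }v.
\end{equation}
By Step 1 and (S1), $\bar\tau$ changes by $O(n^{-0.4})$ in $n$ draws. Hence no clock exceeds $1-\beta/2$, and (I1) is preserved.

\emph{Step 3: rule (ii).} Consider the couple of a single owned by $a$. The single itself is exposed to rule (ii) for this couple during at most one call of $\mathrm{Play}(a)$. The other trip is exposed only while the single is the last trip of $a$, and then $\tau_a$ is the label of the single. By \eqref{clocks} and (S1), applied to the family of all singles, only $O(n^{0.85})$ teams are in this position during $n$ consecutive draws. Each owner draws $n^{o(1)}$ times in that period.

Summed over the whole phase, the conditional probabilities of a discard by rule (ii) are therefore at most $n^{0.85+o(1)}$. So (I4) is preserved w.h.p. Moreover, each draw is discarded with probability $o(1)$.

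\emph{Step 4: visits are evenly spread.} Let $\psi$ be a bounded function on $A$, known at the start of a block, with average $\bar\psi$. Suppose the block has $M$ visits to ordinary teams and $\ell$ discards. We claim that w.h.p.
\begin{equation}\label{spread}
\sum_{\text{visits to }a\in A}\psi(a)=M\bar\psi+O(n^{0.7}+\ell).
\end{equation}
Apply (S2) to the positive and negative parts of $\psi$, suitably scaled, and to the constant $1$. At the start of the block, all but $O(n^{0.7})$ teams have a pool on which $\sum_{a\in T\cap A}(\psi(a)-\bar\psi)$ has mean at most $n^{-0.3+o(1)}$ in absolute value. By Step 1 this persists through the block. W.h.p.\ the exceptional teams are visited at most $n^{0.55+o(1)}$ times, so they make $O(n^{0.7})$ trips. Azuma's inequality gives \eqref{spread}.

\emph{Step 5: states.} Fix a test $g$. A visit to a non-full team $a$ changes $\Phi(g)$ by the value of $Q_ag_a-g_a$ at its state. A trip of $a$ changes $\Phi(g)$ by a bounded amount with conditional mean $O(n^{-0.3})$, because by (S1) the lengths in its pool follow $p_a$ up to that error. A host that is full first travels and is then visited. For the same reason, the combined change is the value of $Q_ag_a-g_a$ at the full state, plus a bounded term of conditional mean $O(n^{-0.3})$. Discards add an error $O(\ell)$.

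W.h.p.\ at most $n^{0.7+o(1)}$ draws of a block contain a team already involved in that block. For all other visits we may use the state at the start of the block. So \eqref{spread} and Azuma's inequality give
\[
\Phi_{\rm end}(g)=\Phi_{\rm start}\Bigl(g+\tfrac M{|A|}(Q-1)g\Bigr)+O(n^{0.7+o(1)}+\ell).
\]
Within the same error, the argument on the right may be replaced by $e^{(M/|A|)(Q-1)}g$. Apply this to the tests $e^{(r/|A|)(Q-1)}g$ for all integers $0\le r\le n^2$. Telescope over the blocks containing the last $nL^3$ draws, or back to the start if there are fewer. The total error is $O(n^{0.87})$.

At the start, every test has its stationary mean, since $\pi_aQ_a=\pi_a$, and Hoeffding's inequality applies. In the other case the elapsed time $\sum M/|A|$ is $\Omega(L^3)$ w.h.p., since by (S1) most trips of every pool avoid $U$. From a state $(j,d)$, the continuous-time chain makes exactly $d$ jumps in unit time with probability at least $1/(e\,k!)$. Its law after these jumps does not depend on $(j,d)$. So it mixes exponentially fast, at a rate depending only on $k$. In both cases (b) holds at the end of every block.

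\emph{Step 6: full teams.} Apply (b) to the test $g(j,d)=d$, whose value at a full state is $h_a$. The total debt is constant, and it starts $\zeta n+O(n^{0.6})$ below its stationary mean. Hence the sum of $h_a$ over the full ordinary teams is $\zeta n+O(|U|+n^{0.9})=(1+o(1))\zeta n$. A block changes $O(n^{0.85})$ states, so (I2) is preserved.

The oldest full team is always called first. So a full team outside $I$ was visited within the last $O(\zeta nL^2)$ draws. By \eqref{spread}, any set $Z\subseteq A$ known before the blocks containing these draws has w.h.p.
\begin{equation}\label{few}
O(\zeta L^2|Z|+n^{0.9})
\end{equation}
full teams outside $I$. Apply this to the ordinary hosts of each pool, and apply (S1) to the trips meeting $U\cup I$. A draw then has a full host with probability $o(1)$.

Call a draw \emph{harmful} if it is discarded, has a full host, or shares a host with the trip of an unfinished call. Each draw is harmful with conditional probability $o(1)$. Every draw after the first in a top-level call can be charged to a harmful draw, with at most $2k$ charges to each. So (I3) is preserved w.h.p.

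\emph{Step 7: conclusion.} Phase I thus runs to its end. By \eqref{clocks}, (S1) and the bound on $\ell_v$, each team is involved in $O(\beta n)=O(\lambda H)$ unplayed unreserved trips. A trip is reserved or has label above $1-4\beta$ with probability $O(HL^c/n)$. By McDiarmid's inequality and the bounds on discards, there are $O(H^2L^{2c}/n+n^{0.9})=O(\lambda H)$ live couples. This proves (a). In particular $R_a=\Theta(H)$.

For (c), handle $U\cup I$ by (S1) and the independence of $I$ from the reserve. Handle the full teams by \eqref{few}, taking for $Z$ the ordinary hosts of the reserved trips of $u$, or the ordinary owners of reserved trips containing $u$. By Step 3, the rest of $W$ has size $O(n^{0.85})$.
\end{proof}

\subsection{Quotas and Stamps}

Fix an outcome of Phase I as above. By (S1) and Lemma \ref{phaseone}(a), every team is a host of $H(1+O(\lambda))$ non-special forward trips. For ordinary $a$ and hubs $u$,
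\[
\rho_a=\rho_a^0+O(\lambda),\quad R_a=H(\rho^0_a+O(\lambda)),\quad \sum_aP(a,u)=\Theta(w_u),\quad \mu_u:=D_u/H=\Theta(w_u).
\]
Put $\theta'_v=y_v(X_v)-D_v$. For a non-rigid team $\theta'_v=\theta_v$. For a rigid team $\rho_v=1/k+O(n^{-0.4})$, and \eqref{balance} gives
\begin{equation}\label{endphase}
\theta'_v=(k-b_v+\xi_v)/k+O(n^{-0.4}).
\end{equation}

\begin{lemma}\label{quota}
Suppose Phase II plays every remaining trip, always with a full owner and no full host. Then (V1) holds.
\end{lemma}
\begin{proof}
W.h.p.\ every non-rigid team has at least $k$ short trips with label above $1-\beta/2$, and we assume so. Then $X_v\le kD_v$ by \eqref{balance}. Each team has at most one single, so $\rho_v$ and $1/h_v$ are at most $\frac12+O(1/H)$. The increments of $y_v$ therefore lie in $[1/k,1]$. Hence the stands between trips of Phase II have lengths from $1$ to $k$.

Consider the stand in progress at the end of Phase I. The first coordinate has a non-increasing distribution on $\{0,\dots,k-1\}$ under $\pi_v$, so $\Pi_v(j)\ge j/k$. Thus $\theta_v\ge j/k$ for all three kinds of team. So $c_v(k-j)\ge1$, and the stand has length at most $k$.

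This stand could be empty only if $j=0$. In that case $\theta_v<1$, so we need only check that $y_v(1)<1$ for advanced teams. For a loose team,
\[
y_v(1)\le(1-\eta)/h_v+\rho_v+L^{-13}<1.
\]
A plain team has $\omega_v<\frac12$, and a rigid team outside $W$ has $d\ge2$. In both cases $\theta_v\le(k-1-\eta)/k$ and $\rho_v\le1/k+2L^{-12}$, so again $y_v(1)<1$.

Finally, $0\le\theta'_v<1+1/k$ for all $v$, and $\theta'_v<1$ for $v\notin W$. So $c_v(X_v)=D_v$ and $c_v(X_v-k-1)<D_v$, and advanced teams even have $c_v(X_v-k)<D_v$. The last stand thus has length at most $k$.
\end{proof}

For an ordinary team put $r_a^\pm(t)=N_a(t)-s_a(t)$ if it is calm at $t$, and $r_a^\pm(t)=N_a(t)-s_a(t)\pm L^2$ otherwise. Truncate these numbers to $[0,R_a]$. Let $Y_u^\pm(t)$ count the trips containing $u$ among the first $r^\pm_a(t)$ return trips of all teams $a$. Let $Y_u$ count all return trips containing $u$.

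\begin{lemma}\label{pace}
W.h.p.\ the following hold for all hubs $u$ and all multiples $t$ of $\eps/4$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every team $v$, an interval of length $10\eps$ holds at most $L$ stamps of trips containing $v$. An interval of length $L^2-2$ in $[0,H]$ holds at least $L^2/2$ stamps of non-special such trips. An interval of length $\Lambda$ holds $O(L)$ stamps of special trips involving $v$.
\item For $\eps\le t\le H+\eps$, the hub $u$ has $\mu_u(t-\eps)+o(\eps w_u)$ trips due by $t$. It has $o(\eps w_u)$ dirty trips due in $[t,t+2\eps]$.
\item For $\eps\le t\le H$, we have $Y^\pm_u(t)=tY_u/H+o(\eps w_u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding the noise and reflecting preserves the uniform measure on $[0,H]$. The probability that a non-special stamp is at most $t$ is monotone in the base and is at most $\min\{1,t/\Lambda\}$. By Lemma \ref{bf} and summation by parts, in every recorded coordinate the non-special trips with stamp at most $t$ have expected sum
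\begin{equation}\label{linear}
(t/H)\cdot\text{total}+O(L\min\{1,t/\Lambda\}).
\end{equation}
The same holds with time reversed. Every stamp lies within $5\Lambda$ of its base and has density at most $1/\Lambda$.

\emph{Proof of (a) and (b).} In an interval of length $O(\Lambda)$, each team has $O(\Lambda)$ bases of trips containing it and $O(L)$ bases of special trips involving it. Part (a) follows from \eqref{linear} and Chernoff's inequality.

A team outside $W$ fails to be calm at a given time with probability $O(\eps^2+L^3/\Lambda)=O(\eps^2)$. Given its own stamp, a non-special forward trip avoiding $W$ is dirty with probability $O(\eps)$. The trips meeting $W$ are controlled by \eqref{linear} and Lemma \ref{phaseone}(c). So the estimates in (b) hold in expectation. Each count depends on $O(\Lambda^2w_u)$ stamps. Each stamp changes it by $O(1)$, because the trips of $u$ have disjoint host sets. By McDiarmid's inequality the deviation is w.h.p.\ $O(L\Lambda\sqrt{w_u})=o(\eps w_u)$.

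\emph{Proof of (c).} Expectations are over the stamps and the variables $\xi,\xi',\phi$. We first show that
\begin{equation}\label{round}
\sum_aP(a,u)\,\E\bigl[N_a(t)-\rho_ax_a(t)\bigr]=O(\eta w_u).
\end{equation}
The bracket is bounded. By Lemma \ref{phaseone}(c), any bounded change on $W$ is negligible, so we may ignore the cap $D_a$. We may also replace $P(a,u)$ by the weight that is $1/(H\rho_a^0)$ if $a$ has a reserved trip containing $u$, and $0$ otherwise. This costs $O(\lambda w_u)$, and the new weights depend only on the reserve.

If the state has law $\pi_a$, then $\theta_a$ is within total variation distance $O(\eta)$ of a uniform variable $\theta$ on $[0,1]$. For such a variable, $\E\lfloor\theta+y\rfloor=y$ for all $y$. Take as tests the conditional expectations, given the state, of the bounded quantities below. Lemma \ref{phaseone}(b) gives
\begin{align}
\sum_aP(a,u)\,\E[\theta_a-\tfrac12]&=O(\eta w_u),\label{mean}\\
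\sum_aP(a,u)\,\E\Bigl[\bigl\lfloor\theta_a+\rho_a^0x+\phi_a\min\{|x|/L^{13},1\}\pm\eta\bigr\rfloor-\rho^0_ax\Bigr]&=O(\eta w_u)\label{floor}
\end{align}
for all integers $|x|\le n$. These are polynomially many tests fixed before Phase I. For rigid teams, Hoeffding's inequality for the independent $b_a$ gives the same estimates with $(k-b_a+\xi_a)/k$ in place of $\theta_a$. We assume the estimates separately for rigid and non-rigid teams. There are now three ranges of $t$.

If $t\le L^{30}$, then $x_a(t)$ is a sum of independent indicators, each of mean at most $t/\Lambda$. Its mean is $t+O(L^{-60})$ by \eqref{linear}. Coupling each indicator with a Poisson variable shows that its law is within $O(L^{-40})$ of the Poisson law of mean $t$, which is the same for all $a$. For $x\le L^{31}$ we have $|\rho_a-\rho_a^0|x=o(\eta)$. Averaging \eqref{floor} over $x$ proves \eqref{round}.

If $t\ge H-L^{30}$, argue in the same way with $X_a-x_a(t)$ and $\theta'_a$, using \eqref{endphase}. The additional term $D_a-\rho_aX_a=\theta_a-\theta'_a$ contributes $O(\eta w_u)$, by \eqref{mean} and its analogue for $\theta'_a$.

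In the remaining range we claim that
\[
\E[N_a(t)-\rho_ax_a(t)]=\E\theta_a-\tfrac12+O(\eta)\qquad(a\notin W),
\]
so that \eqref{mean} applies. For a loose team, w.h.p.\ both $x_a(t)$ and $X_a-x_a(t)$ exceed $L^{13}$, and averaging over $\phi_a$ proves the claim.

For the other teams $\rho_a=1/k+O(L^{-12})$, and $k\theta_a$ is within $O(\eta)$ of uniform modulo $1$. The identity $\sum_{i<k}\lfloor y+i/k\rfloor=\lfloor ky\rfloor$ shows that the bounded function
\[
x\mapsto\E\lfloor\theta_a+\rho_ax\rfloor-\E\theta_a-\rho_ax+\tfrac12
\]
sums to $O(\eta)$ over any $k$ consecutive integers. The variable $x_a(t)$ is a sum of independent indicators, with variance $\Omega(\min\{t,H-t,\Lambda\})=\Omega(L^{30})$. Its law is therefore unimodal with largest atom $O(L^{-15})$. So a shift by $1$ changes the law by $O(L^{-15})$ in total variation. This proves the claim and \eqref{round}.

Next, \eqref{linear} controls $\sum_aP(a,u)\rho_a\E x_a(t)$. The special trips in this sum, and those in $\sum_aP(a,u)s_a(t)$, deviate from $t/H$ times their total by $O(\lambda\Lambda w_u+L)$. Using $\rho_aX_a-D_a=\theta'_a-\theta_a$ once more, we get
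\[
\sum_aP(a,u)\,\E[N_a(t)-s_a(t)]=\frac tH\sum_aP(a,u)R_a+O(\eta w_u).
\]
The teams that are not calm have expected total weight $O(\eps^2w_u)$. Each of these weighted sums depends on $O(n\Lambda)$ independent variables, each with effect $O(1/H)$. So each is w.h.p.\ within $n^{-0.4}$ of its mean. By (a), and since no special stamp is within $\Lambda$ of $0$ or $H$, we have $0\le N_a(t)-s_a(t)\le R_a$. Truncation thus affects only teams that are not calm. Hence
\begin{equation}\label{fractional}
\sum_aP(a,u)r^\pm_a(t)=tY_u/H+o(\eps w_u).
\end{equation}

Finally, fix all these choices and expose the return orders. W.h.p.\ each group owns $O(Hw_u/L^{300})$ return trips containing $u$. The trips of $a$ are equally spaced, so after the rotation each is among the first $r$ with probability exactly $r/R_a$. The mean of $Y_u^\pm(t)$ is therefore the left side of \eqref{fractional}.

Equal spacing moved each trip by $O(L)$, and $r_a^\pm(t)=tR_a/H+O(\Lambda)$ for every $a$. By Lemma \ref{bf}, the contribution of one group varies within an interval of length $O(\Lambda w_u/L^{300}+L)$. Hoeffding's inequality over the $L^{300}$ groups bounds the deviation w.h.p.\ by $O(L^{-49}w_u+L^{152})=o(\eps w_u)$.
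\end{proof}

\subsection{Analysis of the Rounds}

The rest of the argument is deterministic.

\begin{lemma}\label{rounds}
If the conclusions of Lemma \ref{pace} hold, Phase II plays every remaining trip, always with a full owner and no full host.
\end{lemma}

\begin{proof}
We prove the following by induction over the rounds and their moves.
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item All moves of round $t$ can be carried out, and every forward trip they select is due by $t+2\eps$.
\item After round $t$, all forward trips due by $t+\eps/2$ and all special trips with stamp at most $t-L^2$ have been played.
\end{enumerate}
In round $t$, call an unplayed trip \emph{current} if it is a forward trip due by $t+2\eps$, or a special trip with stamp at most $t$. By (R2) for the previous round, its stamp is within $3\eps$ of $t$ in the first case and within $L^2+1$ of $t$ in the second.

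\emph{Calm hosts are not full.} Let $a$ be calm at $t$ and a host of a current trip. No other current trip contains $a$, and $a$ has not been visited in this round. If $t=\eps$, then $e_a=0$ and $c_a(0)=0$. Otherwise $e_a\le x_a(t-\eps/4)$. If $a$ were full, (M3) would still have applied at the end of the previous round. So $a$ is not full.

Consequently a current clean trip can always be played, and doing so visits no host of another current trip or of a return trip. Also, the ordinary teams that travel in (M1) and (M2) are not calm at $t$.

\emph{Ordinary teams keep pace.} By induction and Lemma \ref{pace}(a), every ordinary team has $e_a=x_a(t)+O(L)$ throughout the round. So it has made $N_a(t)-s_a(t)+O(L)$ return trips. For $t\le H-\Lambda/2$ this is less than $R_a$, again by Lemma \ref{pace}(a). For later $t$ no special trips remain. Thus a full ordinary team always has a return trip available.

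A team that is calm at $t$ has made exactly $s_a(t)$ special trips, and $x_a(t)\le e_a\le x_a(t)+1$. It has not made more than $N_a(t)$ trips. Indeed, an additional trip would have to follow a visit due after $t$, and so would be made in a round $t'\ge t-2\eps$. Move (M3) does not permit it. Moves (M1) and (M2) would need a nearby special trip or a second nearby stamp, which calmness excludes. At the end of the round, (M3) has brought the count up to $N_a(t)$.

Hence every ordinary team has made at most $r_a^+(t)$ return trips at any moment of the round, and at least $r_a^-(t)$ at its end.

\emph{Hubs keep pace.} The stamped trips have visited a hub $u$ a total of $t(X_u-Y_u)/H+O(\Lambda)$ times. Also $c_u(x)=xD_u/X_u+O(1)$. By Lemma \ref{pace}(c), the number of trips made by $u$ is
\begin{equation}\label{hubpace}
\text{at most }\mu_ut+o(\eps w_u)\text{ during round }t,\qquad\mu_ut+o(\eps w_u)\text{ at its end.}
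\end{equation}
All forward trips due by $t$ were played before the round. If all clean trips of $u$ due by $t+2\eps$ had been played too, Lemma \ref{pace}(b) would give at least $\mu_u\min\{t+\eps,H\}-o(\eps w_u)$ played trips. This contradicts \eqref{hubpace}, since $t\le H-\eps/2$. So $u$ always has a current clean trip, which proves (R1).

\emph{Few turns are forced.} No hub is full when (M3) applies. So a forced turn of $u$ comes from a stamped trip containing $u$, or from a return trip of a team that is not calm. There are $O(L)$ of the first kind in a round. A trip of the second kind has position in $(r_a^-(t),r_a^+(t)]$ in its owner's order. There are at most $Y_u^+(t)-Y_u^-(t)=o(\eps w_u)$ of these.

Suppose a trip of $u$ due by $t+\eps/2$ is unplayed after round $t$. Then every played trip of $u$ due later than $t+\eps/2$ was played on a forced turn, and by (R1) in one of the last seven rounds. By Lemma \ref{pace}(b), $u$ has made at most $\mu_u(t-\eps/2)+o(\eps w_u)$ trips. This contradicts \eqref{hubpace}.

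\emph{Special trips are played in time.} Suppose an ordinary team $a$ still has a special trip with stamp $s$ after the first round $t\ge s+L^2$. By Lemma \ref{pace}(a), applied to $[s+1,s+L^2-1]$, it has been visited at least $L^2/2$ times in rounds after time $s$. So it has made $\Omega(L^2)$ trips in those rounds. Since (M1) has priority, each was either a special trip of $a$ or a return trip making way for a special trip containing $a$. There are only $O(L)$ of these, a contradiction. This proves (R2).

\emph{The end.} After round $H-\eps/2$, the only stamped trips left are clean postponed trips. Their hosts are distinct, advanced and not full. Each has just one visit left, for which it already holds a credit. So every ordinary team has $e_a\ge X_a$, and its quota is $D_a$.

The remaining clean trips can thus be played whenever their owners are full. A remaining return trip can be played whenever no hub is full. When no move applies, all return trips have been played. Clean trips contain no hubs, so each hub $u$ has then received all $X_u$ visits. As it is not full, it has made all $D_u$ trips.
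\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{hubs} and \ref{phaseone}--\ref{rounds}, w.h.p.\ the algorithm orders all trips and (V1) holds. To check (V2), consider the couple of a single owned by $a$.

If both trips are played in Phase I, rules (i) and (ii) separate them. Otherwise, suppose first that the couple is not live. Then one trip was played in Phase I with label at most $1-4\beta$. By \eqref{clocks} and the bound on discards, $a$ made further trips before that phase ended.

Suppose finally that the couple is live. Its trips in Phase II are special, and each is played in a round within $L^2+1$ of its stamp. These stamps are at least $\Lambda$, and if there are two they differ by at least $\Lambda$. By Lemma \ref{pace}(a), other teams visit $a$ in between.

So the order is valid, and Lemma \ref{order} gives the schedule. Every step takes polynomial time, with random reals sampled to polynomially many bits, and the output is easily checked.
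\end{proof}

\section{Conclusion}

For fixed $k$, sufficiently many teams and metric distances, the limits on home stands, away tours and repeated opponents add nothing to the travel of any team, once the calendar has $n(n-1)$ days. The relaxed problem then separates into $n$ independent routing problems. Since every team attains its own minimum, the same schedule also minimizes the largest distance traveled by a team.

\section{Scope of Future Work}

Our proof does not cover small $n$, or $k$ growing with $n$. It also uses a quadratic number of days, because trips are played one at a time. It would be interesting to know whether $(2+o(1))n$ days always suffice, and whether Theorem \ref{main} holds for leagues of practical size.

\end{document}
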